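# Near-optimality of the parity tensor among low-degree $n\times n\times n$ arrays

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $G$ be the random graph $G_{n,1/2}$, let $P$ be an independent, uniformly random set of $p$ vertices, and let $G^P$ be obtained by making $P$ a clique. Once $p\ge(2+\epsilon)\log_2 n$, the set $P$ is with high probability (whp) the unique largest clique of $G^P$. The known polynomial time algorithms for finding it, such as the spectral algorithm of Alon, Krivelevich and Sudakov [1], need $p=\Omega(n^{1/2})$.

Frieze and Kannan [9] replaced the adjacency matrix by the *parity tensor*, whose $(i,j,k)$ entry is the product of the $\pm1$ edge variables of the triangle $ijk$. Without the clique, its norm is $\tilde O(n^{1/2})$. With the clique, its norm is at least about $p^{3/2}$. Planting therefore multiplies the norm by about $p^{3/2}/n^{1/2}$, and for $p\ge n^{1/3+\epsilon}$ even a crude approximation to the norm detects the clique. Brubaker and Vempala [5] reached the exponent $1/r$ with $r$-dimensional arrays.

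In three dimensions, these results concern one particular array. We could instead let the entries count larger subgraphs, take arbitrary linear combinations of such counts, or give up the symmetry between the vertices. Could some other choice improve on $n^{1/3}$?

Our main result (Section 2) rules out an improvement by any power of $n$ in the factor above. For $p\le n^{1/2-\epsilon}$, take *any* $n\times n\times n$ array whose entries are polynomials of degree $o((\log n)^2)$ in the edge variables. Its expected norm on $G^P$ is at most $(\log n)^{O(1)}(1+p^{3/2}/n^{1/2})$ times its root mean square norm on $G$. The parity tensor attains this bound, up to logarithmic factors, throughout the range.

For matrices, statements of this kind come from lower bounds for low-degree polynomials [4], [12], [15], since the norm of a matrix is well approximated through the trace of a small power. That route is closed here, because the norm of the parity tensor already detects cliques that low-degree polynomials miss. Indeed, Tang, Han and Zhang [19] use low-degree bounds as evidence that tensor norms are hard to approximate. The general inequalities for sums of random tensors in [16] and [2] can lose powers of the dimension for the Euclidean norm, while sharp estimates such as those of Dai and Wang [6] assume independent entries. Our proof rests on a new estimate for sparse quadratic sums of arbitrary arrays (Lemma 3).

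We also show that the barrier disappears if the maximum can be found very accurately. There is a cubic form in $O(n(\log n)^4)$ variables, of degree one in the edges, whose maximization to within a factor $1-c/(\log n)^2$ recovers planted cliques of size $(2+\epsilon)\log_2 n$. For $p\ge(\log n)^6$, $n$ variables suffice. The NP-hardness reductions of Nesterov [18] and Hillar and Lim [11] need about $n^2$ variables for a dense graph. Our form is a random projection of that construction.

## 2 Low-degree arrays and the main result

We identify a graph with its vector of edge variables, where $G_e=1$ for an edge and $G_e=-1$ for a non-edge. For an $N\times N\times N$ array $T$, put
$$T(x,y,z)=\sum_{i,j,k}T_{ijk}x_iy_jz_k,\qquad \|T\|=\max_{|x|=|y|=|z|=1}T(x,y,z).$$
We write $T(\cdot,y,z)$ for the vector representing $x\mapsto T(x,y,z)$, and similarly for the other positions. The Frobenius norm is $\|T\|_F\ge\|T\|$. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

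An *array of side $N$ and degree $D$* is a nonzero map $A$ from graphs on $[n]$ to $N\times N\times N$ arrays, each entry of which is a real polynomial of degree at most $D$ in the edge variables. Define
$$\nu=\nu(A)=\big(\mathbf E\|A(G)\|^2\big)^{1/2},\qquad \gamma(A)=\frac{\mathbf E\|A(G^P)\|}{\nu(A)}.$$
We call $\gamma(A)$ the *gain* of $A$. The parity tensor has entries $G_{ij}G_{jk}G_{ik}$ for distinct $i,j,k$, and $0$ otherwise. It has side $n$ and degree $3$.

**Theorem 1.** *For every $0<\epsilon<1/2$ there is a constant $C_\epsilon$ with the following property. If*
$$1\le p\le n^{1/2-\epsilon},\qquad n\le N\le (n/p)^2,\qquad 1\le D\le\Big(\frac{\epsilon\log n}{6}\Big)^2,$$
*then every array $A$ of side $N$ and degree $D$ satisfies*
$$\gamma(A)\le C_\epsilon D^6(\log n)^3\Big(1+N\Big(\frac pn\Big)^{3/2}\Big).$$

The proof is in Section 3. The following two consequences are proved in Section 4.

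**Corollary 2.** *Fix $0<\epsilon<1/2$, and let $p\le n^{1/2-\epsilon}$ and $3\le D=o((\log n)^2)$. The supremum of the gain over arrays of side $n$ and degree $D$ is within a factor $(\log n)^{O(1)}$ of*
$$1+\frac{p^{3/2}}{n^{1/2}},$$
*and so is the gain of the parity tensor.*

Let $u=p^{-1/2}1_P$. The method of [9] depends on the fact that all vectors with a large value are correlated with $u$. Below $n^{1/3}$ this fails, if "large" allows a polylogarithmic loss.

**Corollary 3.** *Let $p\le n^{1/3}$, and let $A$ have side $n$ and degree $o((\log n)^2)$. Suppose that $\|A(G)\|\ge\nu/\log n$ whp. Then there are random unit vectors $x,y,z$, jointly independent of $P$, such that whp*
$$A(G^P)(x,y,z)\ge\frac{\|A(G^P)\|}{(\log n)^{17}}\qquad\text{and}\qquad |x\cdot u|+|y\cdot u|+|z\cdot u|=o(p^{-1/2}).$$

For comparison, the coordinate vector of a single vertex of $P$ has inner product $p^{-1/2}$ with $u$. Our last result, proved in Section 5, concerns maximization with small relative error.

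**Theorem 4.** *One can associate with each graph $H$ on $[n]$ a random cubic form $F_H$ in $O(n(\log n)^4)$ variables, each coefficient being zero or a random sign times the indicator of one edge, so that the following holds. Fix $\epsilon>0$, let $p\ge(2+\epsilon)\log_2n$ and let $H=G^P$. Then whp a polynomial time algorithm recovers $P$ from $H$ and any unit vector $v$ satisfying*
$$F_H(v)\ge\Big(1-\frac{c}{(\log n)^2}\Big)\max_{|v'|=1}F_H(v').$$
*If $p\ge(\log n)^6$, the same holds with a form in $n$ variables.*

We do not claim that such a $v$ can be found efficiently.

**Remark 1.** Theorem 1 also covers arrays whose coefficients are random and independent of $(G,P)$. Condition on the coefficients and apply Jensen's inequality.

**Remark 2.** The bound on the degree has the right order. Let $X$ count the cliques of size $t=\lceil5\log_2n\rceil$. This polynomial has degree $O((\log n)^2)$, and
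$$\mathbf EX(G)^2\le n^{2t}2^{-t(t-1)/2}=n^{-\Omega(\log n)}.$$
If $p\ge t$ then $X(G^P)\ge1$. So an array whose only nonzero entry is $X$ has superpolynomial gain.

**Remark 3.** We do not determine the best gain when the side is a larger power of $n$. Nor do we prove that the exponent $1/r$ of [5] is optimal for $r\ge4$.

## 3 Proof of Theorem 1

We expand the effect of the clique according to the number of its vertices that are involved. All terms but one yield to direct estimates. The exception is a quadratic sum, which is bounded by Lemma 3 and treated in Section 3.1.

Put
$$q=p/n,\qquad\theta=p/n^{1/2},\qquad\rho=Nq^{3/2},\qquad\ell=\log n,\qquad k=\lceil8/\epsilon\rceil.$$
The hypotheses give $\epsilon\ell\ge6$ and
$$q^{1/2}\le\theta\le n^{-\epsilon},\qquad\theta p^{1/2}\le\rho,\qquad n\le N\le q^{-2}\le n^2.\tag{1}$$
The symbol $\lesssim$ hides a constant depending only on $\epsilon$.

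For a finite family $(T_a)$ of arrays, let $\sigma$ be the least number such that
$$\sum_a|T_a(\cdot,y,z)|^2,\quad\sum_a|T_a(x,\cdot,z)|^2,\quad\sum_a|T_a(x,y,\cdot)|^2\ \le\ \sigma^2$$
for all unit vectors $x,y,z$. We call $\sigma$ the *size* of the family. The Cauchy–Schwarz inequality and summation over coordinate vectors give
$$\Big\|\sum_ac_aT_a\Big\|\le\sigma\Big(\sum_ac_a^2\Big)^{1/2},\qquad\sum_a\|T_a\|_F^2\le N^2\sigma^2.\tag{2}$$
A single array has size $\|T\|$, so in particular $\|T\|_F\le N\|T\|$.

Write $A$ as a multilinear polynomial, $A(G)=\sum_\alpha\hat A_\alpha\prod_{e\in\alpha}G_e$. For a set $\beta$ of pairs, let $V(\beta)$ be the set of their endpoints, and let $\partial_\beta$ denote differentiation once in each variable of $\beta$. Define
$$T_U=\sum_{\beta:V(\beta)=U}\ \prod_{e\in\beta}(1-G_e)\ \partial_\beta A(G),\qquad Z_s(P)=\sum_{U\subseteq P,\,|U|=s}T_U.$$
The arrays $T_U$ depend on $G$ but not on $P$. Taylor's formula gives
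$$A(G^P)=A(G)+\sum_{s\ge2}Z_s(P).\tag{3}$$

**Lemma 1.** $\sum_{s>k}\mathbf E\|Z_s(P)\|\le\nu/n$.

**Proof** Fix $s$ and put $b=\binom s2$. Any $\beta$ contributing to $Z_s$ has
$$|\beta|\le\min(b,D)\le s\sqrt D.$$
For a given $V(\beta)$, there are at most $e^{s\sqrt D}$ such sets. This is clear if $b\le D$. Otherwise their number is at most $(eb/D)^D$, and we use $\log(et^2/2)\le t$ with $t=s/\sqrt D$.

A set $\alpha$ of at most $D$ pairs has at most $(2D)^s2^{s\sqrt D}$ subsets $\beta$ with $|V(\beta)|=s$. By Parseval's identity,
$$\sum_{|V(\beta)|=s}\mathbf E\|\partial_\beta A(G)\|_F^2\le(2D)^s2^{s\sqrt D}\sum_\alpha\|\hat A_\alpha\|_F^2\le(2D)^s2^{s\sqrt D}N^2\nu^2.$$
Since $\Pr(V(\beta)\subseteq P)\le q^s$, the triangle and Cauchy–Schwarz inequalities give
$$\mathbf E\|Z_s(P)\|\le q^s2^{s\sqrt D}\big(n^se^{s\sqrt D}\big)^{1/2}\big((2D)^s2^{s\sqrt D}\big)^{1/2}N\nu\le\big(\theta e^{3\sqrt D}\big)^sN\nu\le n^{2-\epsilon s/2}\nu.$$
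Summing over $s>k$ proves the lemma. $\square$

Let $\sigma_s$ be the size of the family $(T_U)_{|U|=s}$. For a family $(T_e)$ indexed by pairs, define also
$$\tau=\Big(\mathbf E_\eta\Big\|\sum_e\eta_eT_e\Big\|^2\Big)^{1/2},\tag{4}$$
where the $\eta_e$ are independent random signs.

**Lemma 2.** *For $2\le s\le k$ we have $\mathbf E\sigma_s\lesssim D^{s(s-1)}\nu$. For the family $(T_U)_{|U|=2}$ we have $\mathbf E\tau\lesssim D^2\nu$.*

**Proof** We use Markov's inequality for polynomials, in the manner of Eskenazis and Ivanisvili [8]. It states that a polynomial $f$ of degree at most $D$ satisfies $\max_{[-1,1]}|f'|\le D^2\max_{[-1,1]}|f|$. By applying linear functionals, it extends to coefficients in any normed space.

For $a,b\in[-1,1]$, let
$$\phi(a,b)=A\Big(\frac{a+b}2\,G+\frac{a-b}2\,\eta\Big).$$
The coordinates of the argument are independent, have mean zero and lie in $[-1,1]$. Round them independently to $\pm1$, preserving conditional means. The result $G'$ is a uniformly random graph, and by multilinearity $\phi(a,b)=\mathbf E(A(G')\mid G,\eta)$. Hence $(\mathbf E\|\phi(a,b)\|^2)^{1/2}\le\nu$ throughout the square.

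Since $\phi(1+t,1-t)=A(G+t\eta)$, we have
$$\Delta_j:=\sum_{|\beta|=j}\ \prod_{e\in\beta}\eta_e\ \partial_\beta A(G)=\frac1{j!}(\partial_a-\partial_b)^j\phi(1,1).$$
Applying Markov's inequality $j$ times gives $(\mathbf E\|\Delta_j\|^2)^{1/2}\le(2D^2)^j\nu$.

Now fix $G$ and unit vectors $y,z$. By Cauchy–Schwarz and the orthogonality of the products $\prod_{e\in\beta}\eta_e$,
$$\sum_{|U|=s}|T_U(\cdot,y,z)|^2\lesssim\sum_{j\le\binom s2}\ \sum_{|\beta|=j}|\partial_\beta A(G)(\cdot,y,z)|^2\le\sum_{j\le\binom s2}\mathbf E_\eta\|\Delta_j\|^2.$$
The other two positions obey the same bound. Averaging over $G$ gives the first assertion.

For the second, note that $1-G_e\in\{0,2\}$. By Jensen's inequality, deleting terms from a sum with independent random signs cannot increase its mean square norm. So $\tau^2\le4\mathbf E_\eta\|\Delta_1\|^2$. $\square$

Let $\tilde P$ contain each vertex independently with probability $q$, and put $\xi_i=1_{i\in\tilde P}-q$. The central estimate is the following.

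**Lemma 3.** *Let $n\le N\le q^{-2}$. Let $(T_{ij})_{i<j}$ be any fixed family of $N\times N\times N$ arrays, with size $\sigma$ and with $\tau$ as in (4). Then*
$$\mathbf E\Big\|\sum_{i<j}\xi_i\xi_jT_{ij}\Big\|\le C\ell^3\sigma+C\ell\min\{p^{1/2}\sigma,\ \ell^{1/2}\tau\}.$$

We first deduce Theorem 1. The law of $G^P$ has density at most $2^{\binom p2}$ with respect to that of $G$. So the theorem is immediate if $p<4k$, and we assume $p\ge4k$.

Fix $G$ and $2\le s\le k$. Let $p/2\le m\le p$, and let $P_m$ be a random $m$-subset of $P$. Then
$$Z_s(P)=\frac{\binom ps}{\binom ms}\,\mathbf E(Z_s(P_m)\mid P),$$
and the fraction is at most $4^s$. The median of $|\tilde P|$ is $p$, so Chebyshev's inequality gives $\Pr(p/2\le|\tilde P|\le p)\ge1/4$. It follows that
$$\mathbf E_P\|Z_s(P)\|\le4^{s+1}\mathbf E_{\tilde P}\|Z_s(\tilde P)\|.$$

Expanding the products $\prod_{i\in U}(\xi_i+q)$, we get $Z_s(\tilde P)=Y_0+\dots+Y_s$, where
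$$Y_w=\sum_{|J|=w}\ \prod_{i\in J}\xi_i\ T'_J,\qquad T'_J=q^{s-w}\sum_{U\supseteq J,\,|U|=s}T_U.$$
Each $J$ lies in at most $n^{s-w}$ sets $U$, and each $U$ contains $\binom sw$ sets $J$. By Cauchy–Schwarz, the family $(T'_J)_{|J|=w}$ has size $\lesssim\theta^{s-w}\sigma_s$. We consider three cases, using (1) in each.

**Case 1:** $w\le1$. The first part of (2) gives
$$\|Y_0\|\lesssim\theta^s\sigma_s,\qquad\mathbf E\|Y_1\|\lesssim p^{1/2}\theta^{s-1}\sigma_s\le\rho\,\theta^{s-2}\sigma_s.$$

**Case 2:** $w\ge3$. The products $\prod_{i\in J}\xi_i$ are orthogonal and have second moment at most $q^w$. The second part of (2) gives
$$\mathbf E\|Y_w\|\le(\mathbf E\|Y_w\|_F^2)^{1/2}\lesssim q^{w/2}N\theta^{s-w}\sigma_s\le\rho\,\theta^{s-3}\sigma_s.$$

**Case 3:** $w=2$. We apply Lemma 3. If $s=2$, the second term in the minimum gives $\mathbf E\|Y_2\|\lesssim\ell^3(\sigma_2+\tau)$. If $s\ge3$, the first term gives
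$$\mathbf E\|Y_2\|\lesssim\ell^3p^{1/2}\theta^{s-2}\sigma_s\le\ell^3\rho\,\theta^{s-3}\sigma_s.$$

We now add the cases and average over $G$. By Lemma 2,
$$\mathbf E\|Z_2(P)\|\lesssim\ell^3(1+\rho)D^2\nu,\qquad\mathbf E\|Z_s(P)\|\lesssim\ell^3(1+\rho)\,\theta^{s-3}D^{s(s-1)}\nu\quad(3\le s\le k).$$
For $4\le s\le k$ we have $\theta^{s-3}D^{s(s-1)}\le n^{-\epsilon}\ell^{2k^2}\lesssim1$. Together with (3) and Lemma 1, this gives
$$\mathbf E\|A(G^P)\|\lesssim D^6\ell^3(1+\rho)\nu,$$
which is Theorem 1. $\square$

### 3.1 Proof of Lemma 3

For each vertex, and each of the three positions of an array, we set aside a subspace of directions with large variance. Removing these directions in any one position leaves a sum that matrix inequalities can handle. In the remaining terms, all three positions are attached to endpoints of the pair $ij$. Two of them must then share an endpoint, and we use this to bound such terms directly. For triples no endpoint need be shared, which is the freedom that the parity tensor exploits.

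Let $\zeta_i,\zeta'_j$ be independent variables, each equal to $\pm1$ with probability $q/2$ apiece and to $0$ otherwise. We need one estimate for matrices. Its proof is the usual iteration of a linear inequality; see Haagerup and Pisier [10] and Bandeira, Lucca, Nizić-Nikolac and van Handel [3].

**Lemma 4.** *Suppose $q^2n\le1$. Let $B_{ij}$, $i,j\in[n]$, be matrices of a common shape, with at most $n^6$ rows and columns, such that*

(a) $\sum_{i,j}B_{ij}^TB_{ij}\preceq I$;

(b) $\sum_{i,j}B_{ij}B_{ij}^T\preceq4q^{-2}I$;

(c) $\sum_jB_{ij}B_{ij}^T\preceq4q^{-1}I$ *for each $i$, and* $\sum_iB_{ij}B_{ij}^T\preceq4q^{-1}I$ *for each $j$.*

*Then* $\big(\mathbf E\|\sum_{i,j}\zeta_i\zeta_j'B_{ij}\|^2\big)^{1/2}\le C\ell^2$.

**Proof** Let $X_i$ be fixed matrices with at most $n^8$ rows and columns. Let $\chi_i$ be independent, with mean zero, $|\chi_i|\le1$ and $\mathbf E\chi_i^2\le q$. Theorem I of Tropp [20] gives
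$$\Big(\mathbf E\Big\|\sum_i\chi_iX_i\Big\|^2\Big)^{1/2}\le C\ell\Big(\Big\|q\sum_iX_iX_i^T\Big\|^{1/2}+\Big\|q\sum_iX_i^TX_i\Big\|^{1/2}+\max_i\|X_i\|\Big).\tag{5}$$
The three terms in the bracket are $\|\sum_iL_i^a\otimes X_i\|$ for $a=1,2,3$, where
$$L^1_i=q^{1/2}e_i^T,\qquad L^2_i=q^{1/2}e_i,\qquad L^3_i=e_ie_i^T.$$
Apply (5) first to $\zeta$ and then to $\zeta'$. This bounds the quantity in the lemma by $C\ell^2\sum_{a,b}\|X^{ab}\|$, where
$$X^{ab}=\sum_{i,j}L_i^a\otimes L_j^b\otimes B_{ij}.$$

By (b), $\|X^{11}\|\le2$. By (c), $\|X^{13}\|,\|X^{31}\|\le2$. Each of $X^{12},X^{21}$ consists of $n$ block columns, all of norm at most $q$ by (a), so it has norm at most $qn^{1/2}\le1$. Finally, for $a\in\{2,3\}$ we have $(L_i^a)^TL_{i'}^a=0$ when $i\ne i'$. Hence for $a,b\in\{2,3\}$,
$$(X^{ab})^TX^{ab}\preceq I\otimes\sum_{i,j}B_{ij}^TB_{ij}\preceq I.\qquad\square$$

We turn to Lemma 3. Put $T_{ji}=T_{ij}$ and $T_{ii}=0$. Scale so that $\sigma^2=1/2$; the family indexed by ordered pairs then has size $1$. Let
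$$S=\sum_{i,j}\zeta_i\zeta'_jT_{ij}.$$
Standard decoupling and symmetrization [7] give
$$\mathbf E\Big\|\sum_{i<j}\xi_i\xi_jT_{ij}\Big\|\le2\,\mathbf E\Big\|\sum_{i,j}\xi_i\xi'_jT_{ij}\Big\|\le8\,\mathbf E\|S\|,\tag{6}$$
where $\xi'$ is an independent copy of $\xi$. (For the first inequality, write the sum as twice the average of $\sum_{i\in J,\,j\notin J}\xi_i\xi_jT_{ij}$ over $J\subseteq[n]$. Replace $\xi_j$ by $\xi'_j$ for $j\notin J$, and restore the missing terms by Jensen's inequality.)

**Step 1: Reweighting.** For $a=1,2,3$, let $T^a_{ij}$ be the $N\times N^2$ matrix obtained from $T_{ij}$ by using position $a$ as the row index. For example, $T^1_{ij}(y\otimes z)=T_{ij}(\cdot,y,z)$. Put
$$W_a=\Big(I+\sum_{i,j}(T^a_{ij})^TT^a_{ij}\Big)^{1/2},\qquad B^a_{ij}=T^a_{ij}W_a^{-1}.$$
This is an operator analogue of the reweighting by regularized degrees in [13]. The norm of $W_a$ may be large, but on product vectors the definition of size gives
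$$|W_a(v\otimes v')|^2\le2|v|^2|v'|^2.\tag{7}$$
We also have
$$\sum_{i,j}(B^a_{ij})^TB^a_{ij}\preceq I,\qquad\sum_{i,j}B^a_{ij}(B^a_{ij})^T\preceq\sum_{i,j}T^a_{ij}(T^a_{ij})^T\preceq NI.\tag{8}$$
For $a=1$, the last inequality says that $\sum_{t=1}^N\sum_{i,j}|T_{ij}(x,e_t,\cdot)|^2\le N$ for unit $x$, which holds because the size is $1$. The other positions are alike. In particular, (8) gives $\|B^a_{ij}\|\le1$.

**Step 2: Removing directions of large variance.** Fix $a$ and omit it from the notation. Let
$$\Gamma_i=\sum_jB_{ij}B_{ij}^T,$$
and let $\Pi_i$ be the orthogonal projection onto the span of the eigenvectors of $\Gamma_i$ with eigenvalue greater than $1/q$. Then $\Pi_i\preceq q\Gamma_i$, so by (8),
$$\sum_i\Pi_i\preceq qNI\preceq q^{-1}I.\tag{9}$$

Put $R_{ij}=I-\Pi_i-\Pi_j$. We claim that the matrices $\tilde B_{ij}=R_{ij}B_{ij}$ satisfy the hypotheses of Lemma 4. Since $-I\preceq R_{ij}\preceq I$, condition (a) follows from (8). Next,
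$$\tilde B_{ij}\tilde B_{ij}^T\preceq2(I-\Pi_i)B_{ij}B_{ij}^T(I-\Pi_i)+2\Pi_jB_{ij}B_{ij}^T\Pi_j.\tag{10}$$
Sum (10) over both indices. As $B_{ij}=B_{ji}$ and $\Pi_i$ commutes with $\Gamma_i$, the right side becomes $2\sum_i\Gamma_i\preceq2NI$. This gives (b). Summing (10) over $j$ alone, and using $\|B_{ij}\|\le1$ and (9), we get
$$\sum_j\tilde B_{ij}\tilde B_{ij}^T\preceq2(I-\Pi_i)\Gamma_i(I-\Pi_i)+2\sum_j\Pi_j\preceq4q^{-1}I.$$
By symmetry, (c) follows.

Now let $\lambda$ be any labelling of the ordered pairs $(i,j)$ with at most $n^2$ labels. The matrices $e_{\lambda(i,j)}^T\otimes\tilde B_{ij}$ also satisfy the hypotheses. Indeed, the sums in (b) and (c) are unchanged, and the sum in (a) becomes block diagonal, with partial sums of the old one as its blocks. Therefore
$$M_{a,\lambda}=\sum_{i,j}\zeta_i\zeta'_j\ e_{\lambda(i,j)}^T\otimes R^a_{ij}B^a_{ij}\qquad\text{satisfies}\qquad(\mathbf E\|M_{a,\lambda}\|^2)^{1/2}\le C\ell^2.\tag{11}$$

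**Step 3: Splitting the form.** Let $\Lambda$ be the maximum of $1$ and the six norms
$$\Big\|\sum_i|\zeta_i|\Pi^a_i\Big\|,\qquad\Big\|\sum_j|\zeta'_j|\Pi^a_j\Big\|,\qquad a=1,2,3.$$
By (9), and (5) with $\chi_i=|\zeta_i|-q$,
$$(\mathbf E\Lambda^2)^{1/2}\le C\ell.\tag{12}$$

Let $x,y,z$ be unit vectors, which may depend on $\zeta,\zeta'$. Define vectors
$$x^{(i)}=|\zeta_i|\,\Pi^1_ix,\qquad\bar x^{(j)}=|\zeta'_j|\,\Pi^1_jx,$$
and define $y^{(i)},\bar y^{(j)},z^{(i)},\bar z^{(j)}$ in the same way from $\Pi^2$ and $\Pi^3$. Each of these vectors has length at most $1$. In each of the six families, the squared lengths sum to at most $\Lambda$.

Whenever $\zeta_i\zeta'_j\ne0$, we have
$$\begin{aligned}T_{ij}(x,y,z)={}&T_{ij}(R^1_{ij}x,\ y,\ z)\\&+T_{ij}(x^{(i)}+\bar x^{(j)},\ R^2_{ij}y,\ z)\\&+T_{ij}(x^{(i)}+\bar x^{(j)},\ y^{(i)}+\bar y^{(j)},\ R^3_{ij}z)\\&+T_{ij}(x^{(i)}+\bar x^{(j)},\ y^{(i)}+\bar y^{(j)},\ z^{(i)}+\bar z^{(j)}).\end{aligned}$$
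Multiplying out splits $S(x,y,z)$ into $1+2+4+8$ sums, which fall into three cases.

**Case 1:** The seven sums containing some $R^a_{ij}$.

Each has the form
$$v^T\sum_{i,j}\zeta_i\zeta'_jR^a_{ij}B^a_{ij}\,w_{\lambda(i,j)}.$$
Here $v$ is one of $x,y,z$, and $w_{\lambda(i,j)}$ is $W_a$ applied to the tensor product of the other two arguments. The label $\lambda(i,j)$ is a constant, $i$, $j$ or $(i,j)$, according to the indices on which those two arguments depend. For instance, $T_{ij}(x^{(i)},\bar y^{(j)},R^3_{ij}z)$ gives $w_{(i,j)}=W_3(x^{(i)}\otimes\bar y^{(j)})$, while $T_{ij}(x^{(i)},y^{(i)},R^3_{ij}z)$ gives $w_i=W_3(x^{(i)}\otimes y^{(i)})$.

In all seven sums, (7) shows that the squared lengths of the vectors $w$, one for each label, add up to at most $2\Lambda^2$. So the sum is at most $\sqrt2\,\Lambda\|M_{a,\lambda}\|$.

**Case 2:** The six sums from the last line in which exactly two arguments carry the same index.

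A typical one satisfies
$$\begin{aligned}\sum_{i,j}|T_{ij}(x^{(i)},y^{(i)},\bar z^{(j)})|&\le\sum_i\Big(\sum_j|T_{ij}(x^{(i)},y^{(i)},\cdot)|^2\Big)^{1/2}\Big(\sum_j|\bar z^{(j)}|^2\Big)^{1/2}\\&\le\Lambda^{1/2}\sum_i|x^{(i)}||y^{(i)}|\ \le\ \Lambda^{3/2}.\end{aligned}$$
The others follow by permuting the positions and exchanging $i$ and $j$.

**Case 3:** The two sums in which all three arguments carry the same index.

Put $\kappa=\max_i\|\sum_j\zeta'_jT_{ij}\|$. Then
$$\Big|\sum_i\zeta_i\Big(\sum_j\zeta'_jT_{ij}\Big)(x^{(i)},y^{(i)},z^{(i)})\Big|\le\kappa\sum_i|x^{(i)}||y^{(i)}|\le\kappa\Lambda.$$
The other sum is symmetric.

None of these bounds depends on $x,y,z$. So (11), (12) and Cauchy–Schwarz give
$$\mathbf E\|S\|\le C\ell^3+C\ell\,(\mathbf E\kappa^2)^{1/2}.\tag{13}$$

It remains to bound $\kappa$. By (2), $\kappa\le\sigma|\zeta'|$, and so $(\mathbf E\kappa^2)^{1/2}\le p^{1/2}\sigma$. For the other bound, condition on the support of $\zeta'$. Each $\sum_j\zeta'_jT_{ij}$ is then distributed as a partial sum of $\sum_e\eta_eT_e$, so its root mean square norm is at most $\tau$. The Kahane–Khintchine inequality [7] states that, in any normed space, the $L^t$ norm of a sum with random signs is at most $Ct^{1/2}$ times its $L^2$ norm, for $t\ge2$. Taking $t=\ell$,
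$$(\mathbf E\kappa^2)^{1/2}\le(\mathbf E\kappa^\ell)^{1/\ell}\le n^{1/\ell}\,C\ell^{1/2}\tau=eC\ell^{1/2}\tau.$$
Lemma 3 now follows from (6) and (13), on undoing the scaling. $\square$

## 4 Proof of the Corollaries

The upper bound in Corollary 2 is Theorem 1 with $N=n$. For the lower bound, let $A$ be the parity tensor. By [9] and [5, Theorem 9], we have $\|A(G)\|\le t:=Cn^{1/2}(\log n)^4$ with probability at least $1-1/n$. Hypercontractivity for homogeneous polynomials of degree three with vector coefficients [7, Chapter 3] gives $\mathbf E\|A(G)\|^4\le3^6\nu^4$. Hence
$$\nu^2\le t^2+27n^{-1/2}\nu^2,$$
and so $\nu=O(t)$.

For every graph, the vector $A(e_1,e_2,\cdot)$ has length $(n-2)^{1/2}$. Also $A(G^P)(u,u,u)=(p-1)(p-2)/p^{1/2}$. Therefore
$$\gamma(A)\ge\frac{c}{(\log n)^4}\Big(1+\frac{p^{3/2}}{n^{1/2}}\Big),$$
which proves Corollary 2.

For Corollary 3, let $x,y,z$ maximize $A(G)(x,y,z)$, with ties broken by a fixed rule. These vectors depend on $G$ alone. We use Section 3 with $\epsilon=1/6$. For $2\le s\le k$,
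$$\mathbf E_P|Z_s(P)(x,y,z)|\le q^s\sum_{|U|=s}|T_U(x,y,z)|\le\theta^s\sigma_s.$$
By (3) and Lemmas 1 and 2,
$$\mathbf E\,\big|A(G^P)(x,y,z)-\|A(G)\|\big|\le n^{-1/3+o(1)}\nu.$$
Thus whp
$$A(G^P)(x,y,z)\ge\frac{\nu}{\log n}-n^{-1/4}\nu\ge\frac{\nu}{(\log n)^2}.$$
Theorem 1 gives $\gamma(A)=o((\log n)^{15})$, so whp $\|A(G^P)\|\le(\log n)^{15}\nu$. This proves the first assertion. The second follows from
$$\mathbf E\sum_{i\in P}|x_i|\le qn^{1/2}\le n^{-1/6}$$
and the same bound for $y$ and $z$. $\square$

## 5 Proof of Theorem 4

Let $H$ have edge set $E$ and clique number $\omega\ge2$. In sums over $ij\in E$ we take $i<j$. Motzkin and Straus [17] proved that the quartic $Q(x)=\sum_{ij\in E}x_i^2x_j^2$ has maximum
$$Q^*=\tfrac12(1-1/\omega)$$
on the unit sphere. Their argument also turns a unit vector $x$, in polynomial time, into a clique $K$ with
$$\tfrac12(1-1/|K|)\ge Q(x).\tag{14}$$
Indeed, suppose two vertices $i,j$ in the support are not adjacent. Then $Q$ is affine in the pair of weights $x_i^2,x_j^2$, so both weights can be moved to one of the two vertices without decreasing $Q$. We repeat this until the support is a clique, and (14) then follows from Cauchy–Schwarz.

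The reductions in [18] and [11] obtain a cubic form by introducing a new variable for each square in the quartic. We use far fewer variables, by a random projection in the spirit of Johnson and Lindenstrauss [14]. With independent random signs $g_{ijr}$, put
$$h_r(x,y)=\sum_{ij\in E}g_{ijr}x_iy_j,\qquad F_H(x,z)=\sum_{r=1}^mz_r\,h_r(x,x),$$
for $x,y\in\mathbf R^n$ and $z\in\mathbf R^m$. Write $h(x)$ for the vector with coordinates $h_r(x,x)$.

**Lemma 5.** *Let $0<\delta<1$ and $m\ge Cn/\delta^2$. With probability at least $1-2e^{-n}$, every unit vector $x$ satisfies*
$$\big|\,|h(x)|^2/m-Q(x)\big|\le\delta.$$

**Proof** Consider the 4-linear form
$$\Phi(x,y,x',y')=\frac1m\sum_r\Big(h_r(x,y)h_r(x',y')-\mathbf E\,h_r(x,y)h_r(x',y')\Big).$$
For fixed unit vectors, each $h_r(x,y)$ is a sum with random signs of variance at most $1$. The summands of $\Phi$ are therefore independent and uniformly subexponential. Bernstein's inequality [21] gives
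$$\Pr(|\Phi(x,y,x',y')|>\delta/2)\le2e^{-c\delta^2m}.$$
The unit sphere has a $1/8$-net with at most $17^n$ points. By linearity in each argument, the maximum of $|\Phi|$ is at most twice its maximum over quadruples from the net. Take a union bound over these quadruples, and then set all four arguments equal to $x$. $\square$

We choose
$$b=\lceil2\log_2n\rceil,\qquad t=2b,\qquad\delta=\frac1{6t^2},\qquad m=\lceil Cn/\delta^2\rceil=O(n(\log n)^4).$$
Assume the conclusion of Lemma 5. On the sphere $|x|^2+|z|^2=1$, the maximum of $|x|^2|z|$ is $2/3^{3/2}$. Hence
$$\max F_H=\frac2{3^{3/2}}\max_{|x|=1}|h(x)|.$$
Suppose $v=(x,z)$ attains at least $1-\delta$ times this maximum, and put $\hat x=x/|x|$. Then $|h(\hat x)|\ge(1-\delta)\max|h|$, so
$$Q(\hat x)\ge(1-2\delta)(Q^*-\delta)-\delta\ge Q^*-3\delta.$$
By (14), we obtain a clique $K$ with $1/|K|\le1/\omega+1/t^2$. If $|K|<\min(t,\omega)$, then
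$$\frac1{|K|}-\frac1\omega\ge\frac1{|K|(|K|+1)}>\frac1{t^2},$$
a contradiction. Therefore
$$|K|\ge\min(t,\omega).\tag{15}$$

To pass from $K$ to $P$ we use common neighbourhoods of small subsets, as in the final step of [9].

**Lemma 6.** *If $p\ge(2+\epsilon)\log_2n$, then whp:*

(i) *$P$ is the only clique of size $p$ in $G^P$;*

(ii) *$G$ has no clique of size $b$;*

(iii) *every $b$-subset of $P$ has fewer than $2b$ common neighbours outside $P$.*

**Proof** A $p$-set with $a$ vertices outside $P$ contains at least $a(p-1)/2$ pairs that are not inside $P$. So the three failure probabilities are at most
$$\sum_{a\ge1}\big(np\,2^{-(p-1)/2}\big)^a,\qquad\binom nb2^{-\binom b2},\qquad n^{3b}2^{-2b^2}.$$
Each of these is $o(1)$. $\square$

Now let $H=G^P$ and assume (i)–(iii). By (i), $\omega=p$. If $|K|<t$, then (15) shows that $K=P$, and we return it.

Otherwise, keep $t$ vertices of $K$ and try all their $b$-subsets. There are $O(n^4)$ of these, and by (ii) at least one lies in $P$. For each subset, start from the subset together with its common neighbours. While the current set contains a non-adjacent pair, branch on which of the two vertices to delete, stopping at depth $2b$. Each search has $O(n^4)$ leaves. Return the largest clique found.

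When the subset lies in $P$, the starting set contains $P$ and, by (iii), fewer than $2b$ other vertices. Every non-adjacent pair has an end outside $P$, so some branch deletes only vertices outside $P$. That branch ends at a clique containing $P$. By (i), the algorithm returns $P$. Note that it does not need to know $p$.

Finally, suppose $p\ge(\log n)^6$. Apply the construction to the subgraph on the first $n'=\lfloor c'n/(\log n)^4\rfloor$ vertices, with the constant $c'$ small enough that there are at most $n$ variables. Whp the set $P'=P\cap[n']$ has $\Omega((\log n)^2)$ elements, so the algorithm finds it. Since $P'$ is independent of $G$, whp no vertex outside $P$ is adjacent to all of $P'$. Thus $P$ consists of $P'$ and its common neighbours. $\square$
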